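# Sharp Lower Bounds for Non-Randomized Equilibria in Mean-Field Games of Optimal Stopping with Countable Common Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far randomization can be removed from the existence theorem of Ferrari and Pajola for mean-field games of optimal stopping whose common noise is generated by a countable partition. For continuous rewards, non-randomized strong $\varepsilon$-equilibria exist for every game and every $\varepsilon>0$ if and only if the filtration has no atom at positive times. Hence the unconditional existence statement used in their proof is false, although their main theorem remains true. When the common noise is independent of the initial information and is revealed before the horizon, we determine the worst-case $\varepsilon$ up to constants. For rewards that are Lipschitz in a negative Sobolev distance of order $s>1$, it is
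$$\sum_i p_i\sqrt{q_1^2+\dots+q_i^2}.$$
Here $p_1\ge p_2\ge\dots$ are the probabilities of the common scenarios, and $q_1\ge q_2\ge\dots$ are those of the cohorts, the initial atoms that contain an atom at some positive time. For Wasserstein-Lipschitz rewards, $n$ equally likely scenarios and $N$ cohorts of mass $1/N$, with $3\le n\le N$, it is $\sqrt{n\log(eN/n)}/N$.

**Keywords:** mean-field game of optimal stopping, common noise, approximate purification, discrepancy

**AMS subject classification:** 91A16, 60G40, 91A55, 11K38

## 1. Introduction

Mean-field games go back to [15] and [17]. They describe a continuum of agents, each of whom reacts to the distribution of the actions of the others. In games of optimal stopping the action is an exit time. The set of stopping times is not convex, so general existence results usually allow the agents to randomize.

This paper measures what is lost when randomization is forbidden. Our starting point is the work of Ferrari and Pajola [12], where the common noise is generated by a countable partition. They prove the existence of a strong randomized equilibrium by passing to the limit in a sequence of non-randomized strong $\varepsilon$-equilibria. The latter are supplied by [12, Theorem 3.4], which is adapted from [14] and imposes no condition on the filtration beyond the usual ones. According to that statement, randomization can always be avoided at an arbitrarily small cost.

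This is not the case (Example 2.4). The obstruction is a *cohort*: an atom of the initial $\sigma$-algebra that contains an atom of the filtration at some positive time. A filtration carrying a Brownian motion has no cohorts. In the filtration of a finite-state Markov chain, each possible initial state is a cohort. We show that non-randomized $\varepsilon$-equilibria exist for all continuous rewards and all $\varepsilon>0$ exactly when there is no cohort (Theorem 4.2). The main theorem of [12] survives, with a different proof (Remark 3.2).

Our main contribution is the exact order of the cost. Suppose that the common noise is independent of the initial information and is revealed by a date before the horizon. Let $p_i$ and $q_j$ be the probabilities of the scenarios and of the cohorts, both in decreasing order. For rewards that are $1$-Lipschitz in a negative Sobolev distance of order $s>1$, the smallest $\varepsilon$ that can be guaranteed is comparable to
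$$R=\sum_i p_i\sqrt{q_1^2+\dots+q_i^2}$$
(Theorem 4.6). This holds on every such filtered space, with constants depending only on $s$ and the revelation date. The lower bound comes from bounded, affine, non-anticipative rewards. Without common noise only the largest cohort matters, whereas the $i$-th most likely scenario is charged for the $i$ largest ones.

In addition, we show that this formula fails for $s=1$ and for the Wasserstein distance. With $n$ equally likely scenarios and $N$ cohorts of mass $1/N$, $3\le n\le N$, the cost rises from $\sqrt n/N$ to $\sqrt{n\log(eN/n)}/N$, and this order is again exact (Theorem 4.9).

Mean-field games of optimal stopping are studied in [10] and [21], and mixed or relaxed equilibria in [7], [8] and [11]. Approximate purification under atomless information is classical for static games [2], and its counterpart for Brownian stopping times appears in [10]. The positive half of Theorem 4.2 is of the same nature.

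The closest quantitative results use the Shapley–Folkman lemma [3, 19, 22]. In particular, [19, Proposition 2.4] gives an error $O(\sqrt d/N)$ for Lipschitz games with $N$ players and a $d$-dimensional aggregate. Here the aggregate is infinite-dimensional, even without common noise, and the cohorts have arbitrary sizes. Badly balanced matrices were used to exclude pure approximate equilibria in [3], and [1] links approximate equilibria to discrepancy theory. Our upper bounds use rounding ideas from [4] and [6]. The logarithmic lower bound uses the three permutations of Newman and Nikolov [20] and a martingale found by Franks [13], who obtained a root-mean-square lower bound for six permutations. We are not aware of earlier matching bounds for stopping games.

Section 2 introduces the game and the quantities to be estimated. Section 3 proves the upper bounds and Section 4 the lower bounds. Appendix A contains the proofs of three auxiliary lemmas.

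## 2. Formulation of the problem

### 2.1. Preliminaries and notation

We normalize the horizon to $1$. Let $(\Omega,\mathcal F,\mathbb F,\mathbb P)$ satisfy the usual conditions, and let $\mathcal S$ be the set of $[0,1]$-valued stopping times. Relations between events are understood up to null sets, and atoms have positive probability.

Throughout, the common noise $\mathcal G\subset\mathcal F$ is generated by a partition $(A_i)_{i\in\mathcal I}$ into *scenarios*, with $\mathcal I=\{1,\dots,n\}$ or $\mathcal I=\mathbb N=\{1,2,\dots\}$. The numbers $p_i=\mathbb P(A_i)>0$ are non-increasing. The $\mathcal G$-measurable random probability measures on $[0,1]$ form the compact convex set $\mathcal M=\mathcal P([0,1])^{\mathcal I}$. Its product topology is that of weak convergence in probability. We write $m_i$ for the value of $m$ on $A_i$, $\mu\varphi=\int\varphi\,d\mu$, and $m^\tau=\mathcal L(\tau\mid\mathcal G)$.

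**Definition 2.1.** A *cohort* is an atom of $\mathcal F_0$ that contains an atom of $\mathcal F_t$ for some $t>0$.

**Lemma 2.2.** *Every atom of $\mathcal F_t$, $t>0$, lies in a cohort. Every cohort $C$ contains, for small $\delta>0$, an atom $C^\delta$ of $\mathcal F_\delta$ such that $\mathbb P(C\setminus C^\delta)\to0$ as $\delta\downarrow0$.*

*Proof.* Let $E$ be an atom of $\mathcal F_t$. For $u\le t$, the smallest $\mathcal F_u$-set containing $E$ is $E_u=\{\mathbb P(E\mid\mathcal F_u)>0\}$. Every $\mathcal F_u$-set contains $E$ or is disjoint from it, so the same is true of $E_u$. Thus $E_u$ is an atom of $\mathcal F_u$, and $E_0$ is the cohort containing $E$. As $u\downarrow0$, the sets $E_u$ increase to a subset of $E_0$. This subset belongs to $\mathcal F_0$ by right-continuity, so it equals $E_0$. ∎

Let $q_{i1}\ge q_{i2}\ge\dots$ be the conditional probabilities of the cohorts given $A_i$, completed by zeros. Set
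$$H_i(r)=\sum_{j\le r}q_{ij}^2,\qquad R=\sum_{i}p_i\sqrt{H_i(i)}.$$
Then $R\le 1$, and $R=0$ if and only if there is no cohort. By monotonicity of the summands,
$$H_i(r')\le aH_i(r)\qquad\text{if } a\ge1 \text{ and } r'\le ar. \tag{2.1}$$

For $s\ge1$ define the negative Sobolev distance
$$|\mu-\mu'|_s^2=\sum_{k\ge1}k^{-2s}\Big(\int\cos(\pi kt)\,(\mu-\mu')(dt)\Big)^2 .$$
With $W_1$ denoting the Wasserstein distance, let
$$d_s(m,m')=\sum_ip_i|m_i-m_i'|_s,\qquad d_W(m,m')=\sum_ip_iW_1(m_i,m_i').$$
Each of these metrizes $\mathcal M$. If $F,F'$ are the distribution functions of $\mu,\mu'$, Parseval's identity for sine series gives $\|F-F'\|_{L^2}=\frac{\sqrt2}{\pi}|\mu-\mu'|_1$. Hence $d_W\le d_1$.

A smooth function $\varphi$ that is constant near $0$ and near $1$ has rapidly decreasing cosine coefficients. Therefore
$$|\mu\varphi-\mu'\varphi|\le c_{\varphi,s}\min\{|\mu-\mu'|_s,\ W_1(\mu,\mu')\}. \tag{2.2}$$

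### 2.2. The game and the cost of not randomizing

A *reward* is a continuous map $m\mapsto Y^m$ from $\mathcal M$ to the space of adapted processes with continuous paths and finite norm $\|Y\|=\mathbb E\sup_t|Y_t|$.

Under the assumptions of the main theorem of [12],
$$Y^m_t=\int_0^te^{-\rho u}h(u,m)\,du+e^{-\rho t}g(t,m)$$
is a reward, after a deterministic change of time if the horizon is not $1$. Conversely, every uniformly bounded reward satisfies those assumptions, and those of [12, Theorem 3.4]. In their notation, take $h=0$, $X^m=Y^m$, and for $\hat g$ a truncation of $e^{\rho t}x$. All our counterexamples are uniformly bounded.

The payoff and the regret of $\tau\in\mathcal S$ are
$$J(\tau,m)=\mathbb E[Y^m_\tau],\qquad \operatorname{Reg}(\tau,m)=\sup_{\sigma\in\mathcal S}J(\sigma,m)-J(\tau,m).$$
Clearly
$$|\operatorname{Reg}(\tau,m)-\operatorname{Reg}(\tau,m')|\le2\|Y^m-Y^{m'}\|. \tag{2.3}$$

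**Definition 2.3.** As in [12], $(m^\tau,\tau)$ is a *strong $\varepsilon$-equilibrium* if $\operatorname{Reg}(\tau,m^\tau)\le\varepsilon$. We set
$$\operatorname{gap}(Y)=\inf_{\tau\in\mathcal S}\operatorname{Reg}(\tau,m^\tau),$$
$$\Delta_s=\sup\big\{\operatorname{gap}(Y):\ \|Y^m-Y^{m'}\|\le d_s(m,m')\text{ for all }m,m'\big\}.$$
We define $\Delta_W$ in the same way with $d_W$.

These quantities are attached to the given space, filtration and common noise. Note that $\Delta_W\le\Delta_1$, and that $\operatorname{gap}(aY)=a\operatorname{gap}(Y)$ for $a>0$.

**Example 2.4.** Let every $\mathcal F_t$ be the completion of $\mathcal G$, and let
$$Y^m_t=\Big(t-\int u\,m(du)\Big)^2 .$$
Then $m^\tau=\delta_\tau$ and $J(\tau,m^\tau)=0$ for every $\tau$. Stopping at the endpoint of $[0,1]$ farther from $\tau$ earns at least $1/4$. So there is no strong $\varepsilon$-equilibrium with $\varepsilon<1/4$, contrary to [12, Theorem 3.4].

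**Remark 2.5.** The proof of that theorem considers the first time $\tau$ at which $\hat L_t+\delta t>0$, where $\hat L$ is the running supremum of a Bank–El Karoui signal $L$. Its Step c uses the inequality $\sup_{v\in[\tau,t)}L_v\ge-\delta\tau$. This can fail: the tilted process may cross zero while $\hat L$ is flat and $L$ is far below $\hat L$.

**Remark 2.6.** The classes with $1<s<3/2$ include standard interactions. One example is Lipschitz dependence on statistics $m\varphi$ with $\varphi\in C^2$, whose cosine coefficients are $O(k^{-2})$.

Another is a running reward $f(t,X_t,m[0,t])$. Assume that the derivative of $f$ in its last variable is bounded and Lipschitz, that $X$ is independent of $\mathcal G$, and that $\mathbb E|X_u-X_v|^2\le c|u-v|$. Then $Y^m_t-Y^{m'}_t=\int_0^t\beta_u\,(m-m')[0,u]\,du$, where $\beta1_{[0,t]}$ has $H^{s-1}$-norm at most a constant times $1+[X]_{H^{s-1}}$. Indeed, distribution functions are uniformly bounded in $H^{s-1}$. The Lipschitz property for $d_s$ follows by duality.

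## 3. Existence of strong $\varepsilon$-equilibria under a general filtration

In this section no relation between $\mathbb F$ and $\mathcal G$ is assumed. We first find an approximate equilibrium that mixes finitely many stopping times, and then round it.

### 3.1. Approximate equilibria in finite mixtures

**Lemma 3.1.** *For every reward and every $\eta>0$, there are $\delta>0$, stopping times $\tau_1,\dots,\tau_K\ge\delta$ and a probability vector $x$ such that $m=\sum_lx_lm^{\tau_l}$ satisfies $\operatorname{Reg}(\tau_l,m)\le\eta$ for all $l$.*

*Proof.* By (2.3), the sets $\{m:\operatorname{Reg}(\tau,m)<\eta\}$ are open. Since $J(\tau\vee\delta,m)\to J(\tau,m)$ as $\delta\downarrow0$, they cover $\mathcal M$ as $\tau$ ranges over the stopping times bounded away from zero. Take a finite subcover, indexed by $\tau_1,\dots,\tau_K$, and a subordinate partition of unity $(\psi_l)$. By Brouwer's theorem, the map
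$$x\longmapsto\Big(\psi_l\Big(\sum_{l'}x_{l'}m^{\tau_{l'}}\Big)\Big)_{l\le K}$$
has a fixed point in the simplex. Discard the indices with $x_l=0$. ∎

**Remark 3.2.** This restores the main theorem of [12]. Randomized stopping times form a compact set in the Baxter–Chacon topology [5, Theorem 1.5], which makes $\tau\mapsto\mathbb E[\xi\varphi(\tau)]$ continuous for $\xi\in L^1(\mathcal F)$ and continuous $\varphi$. Finite sums of processes $\xi\varphi(t)$ are dense for $\|\cdot\|$, so $J(\cdot,m)$ is continuous. Taking $\xi=1_{A_i}$ shows that $\tau\mapsto m^\tau$ is continuous. By (2.3), $\operatorname{Reg}(\tau,m^\tau)$ is continuous and attains its minimum. Lemma 3.1 shows that this minimum is zero.

### 3.2. Removing the randomization

The following lemma is proved in Appendix A. It rounds infinitely many linear statistics at once, and the $r$-th statistic pays only for its $r$ largest contributions. Bounds that grow with the position of a constraint in a list go back to [23].

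**Lemma 3.3.** *Let $x$ be a probability vector in $\mathbb R^K$. For $r\ge1$ and $j\le M$, let $b_{rj}\in\mathbb R^K$ satisfy $\|b_{rj}\|_\infty\le w_{rj}\le1$. Let $\lambda_r\ge0$ be summable. On an auxiliary probability space, with expectation $\mathbf E$, there are random vertices $X_1,\dots,X_M$ of the simplex such that $\mathbf EX_j=x$ and*
$$\sum_r\lambda_r\,\mathbf E\Big(\sum_jb_{rj}\cdot(X_j-x)\Big)^2\le4\sum_r\lambda_r\max_{|S|\le r}\sum_{j\in S}w_{rj}^2 .$$

**Proposition 3.4.** *For every $s\ge1$ and every bijection $r:\mathcal I\times\mathbb N\to\mathbb N$,*
$$\Delta_s\le4\sum_ip_i\Big(\sum_{k\ge1}k^{-2s}H_i\big(r(i,k)\big)\Big)^{1/2}. \tag{3.1}$$
*If there is no cohort, then $\operatorname{gap}(Y)=0$ for every reward $Y$.*

*Proof.* Fix a reward and $\eta>0$, and take $\delta,\tau_l,x,m$ from Lemma 3.1.

*Step a.* Let $E_1,\dots,E_M\in\mathcal F_\delta$ partition $\Omega$. Put
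$$G_i(r)=\max_{|S|\le r}\sum_{j\in S}\mathbb P(E_j\mid A_i)^2,\qquad g_i=\Big(\sum_kk^{-2s}G_i\big(r(i,k)\big)\Big)^{1/2}\in[1/M,2].$$
Apply Lemma 3.3 with the following data for $r=r(i,k)$:
$$b_{rj}=\big(\mathbb E[1_{E_j}\cos(\pi k\tau_l)\mid A_i]\big)_{l\le K},\qquad w_{rj}=\mathbb P(E_j\mid A_i),\qquad\lambda_r=\frac{p_ik^{-2s}}{g_i}.$$
For each outcome of $(X_j)$, set $\tau=\tau_l$ on $E_j$ when $X_j$ is the $l$-th vertex. This defines an element of $\mathcal S$, because all $\tau_l\ge\delta$.

The lemma gives $\mathbf E\sum_ip_ig_i^{-1}|m_i^\tau-m_i|_s^2\le4\sum_ip_ig_i$. By the Cauchy–Schwarz inequality and the identity $\mathbf EX_j=x$,
$$\mathbf E\,d_s(m^\tau,m)\le2\sum_ip_ig_i,\qquad \mathbf E\operatorname{Reg}(\tau,m)\le\eta. \tag{3.2}$$
In view of (2.3),
$$\operatorname{gap}(Y)\le\eta+2\,\mathbf E\|Y^{m^\tau}-Y^m\|. \tag{3.3}$$

*Step b.* Enumerate the atoms of $\mathcal F_\delta$. Use the partition formed by the first $\nu$ atoms, the union of the remaining atoms, and $\nu$ equally likely pieces of the atomless part. For fixed $i$, the conditional probabilities of the cells of the last two kinds tend to zero uniformly as $\nu\to\infty$.

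By Lemma 2.2, any $r$ atoms lie in at most $r$ cohorts. The sum of their squared conditional probabilities is therefore at most $H_i(r)$. Thus $\limsup_\nu G_i(r)\le H_i(r)$.

If $Y$ is $1$-Lipschitz for $d_s$, then (3.2) and (3.3) give $\operatorname{gap}(Y)\le\eta+4\sum_ip_ig_i$. Since $G_i\le1$, the reverse Fatou lemma yields (3.1) as $\nu\to\infty$ and then $\eta\to0$.

*Step c.* If there is no cohort, then $\mathbf E\,d_s(m^\tau,m)\to0$ as $\nu\to\infty$. Every reward is continuous and bounded in norm on the compact set $\mathcal M$. So the last term in (3.3) tends to zero. ∎

Write $\zeta(s)=\sum_kk^{-s}$.

**Theorem 3.5.** *The following bounds hold.*

1. *For $s>1$, $\Delta_s\le4\zeta(s)R$.*
2. *If $R>0$, then $\Delta_1\le c\,R\log(e/R)$ for an absolute constant $c$.*
3. *If there are $n$ scenarios and $q_{ij}\le1/N$ for all $i,j$, where $N\ge n$, then $\Delta_1\le7\sqrt{n\log(eN/n)}/N$.*

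*Proof.* (1) Enumerate the pairs $(i,k)$ by non-decreasing values of $ik^s$. At most $\zeta(s)a$ pairs satisfy $ik^s\le a$, so $r(i,k)\le\zeta(s)ik^s$. By (2.1),
$$H_i\big(r(i,k)\big)\le\zeta(s)k^sH_i(i). \tag{3.4}$$
Insert this in (3.1).

(2) Let $K=\lceil(e/R)^2\rceil$, and use the enumeration in (1) with exponent $1+1/\log K$. Apply (3.4) for $k\le K$ and the bound $H_i\le1$ for $k>K$. This gives
$$\sum_kk^{-2}H_i\big(r(i,k)\big)\le e(1+\log K)^2H_i(i)+\frac1K .$$
Now use (3.1) with $s=1$.

(3) Take $r(i,k)=i+n(k-1)\le nk$. Since $H_i(r)\le\min(r,N)/N^2$,
$$\sum_kk^{-2}H_i\big(r(i,k)\big)\le\frac n{N^2}\sum_{k\le N/n}\frac1k+\frac1N\sum_{k>N/n}\frac1{k^2}\le\frac n{N^2}\Big(3+\log\frac Nn\Big).$$
The claim follows from (3.1), as $4\sqrt3<7$. ∎

## 4. Non-existence of strong $\varepsilon$-equilibria in the presence of cohorts

Fix $t_1\in(0,1)$. Put $\theta=(1-t_1)/4$ and $t_k=t_1+(k-1)\theta$ for $k=2,3,4$. Fix a smooth $\varphi:[0,1]\to[0,1]$ that equals $0$ on $[0,t_2]$ and $1$ on $[t_3,1]$. Let $\varrho(t)=(t-t_4)^+/\theta$.

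### 4.1. Reduction to binary decisions

We first show that a penalty independent of $m$ can force each of finitely many cohorts to make one collective decision. Consider the following data:

- distinct cohorts $C_1,\dots,C_M$, with union $C$;
- a partition $O_1,\dots,O_B\in\mathcal F_0$ of $\Omega\setminus C$;
- an $\mathcal F_{t_1}$-measurable random variable $\sigma$ with values in $[t_2,t_3]\cup\{1\}$.

Divide $[t_3,t_4]$ into closed intervals $U_1,\dots,U_B$ of equal length. Call $\tau\in\mathcal S$ *reduced* if, for some $x\in\{0,1\}^M$,
$$\tau=x_j\sigma\ \text{ on each }C_j,\qquad\tau\in U_b\ \text{ on each }O_b .$$

**Lemma 4.1.** *Let $Z$ be a bounded reward that is $L$-Lipschitz for $d_W$ and whose paths are Lipschitz in time, uniformly in $(\omega,m)$. Let $\gamma>0$. Suppose that for every reduced $\tau$ there is a reduced $\tilde\tau$ with*
$$\mathbb E\big[Z^{m^\tau}_{\tilde\tau}-Z^{m^\tau}_\tau\big]\ge\gamma.$$
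*Then there is a bounded, continuous, adapted process $\Pi$, independent of $m$, such that $\operatorname{gap}(Z-\Pi)\ge\gamma/(2+4L)$.*

*Proof. Step a.* Let $\Lambda$ be the Lipschitz constant in time, and let $\eta=\gamma/(2+4L)$. By Lemma 2.2, choose $0<\delta\le\min(t_1,\theta)$ with
$$(\Lambda+1)\sum_j\mathbb P(C_j\setminus C_j^\delta)\le\eta.$$
Let $\Pi=(\Lambda+1)\Pi^0$, where
$$\Pi^0_t=\delta^{-1}\min\{t,|t-\sigma|,\delta\}\ \text{ on }C,\qquad\Pi^0_t=\operatorname{dist}(t,U_b)\ \text{ on }O_b .$$
This process is adapted, since it does not depend on $\sigma$ for $t\le t_1$. It vanishes at reduced stopping times. Below, $J$ and $\operatorname{Reg}$ refer to $Z-\Pi$.

*Step b.* Given $\tau\in\mathcal S$, we define a reduced $\tau'$. On $O_b$, let $\tau'$ be the projection of $\tau$ onto $U_b$. On the atom $C_j^\delta$, the event $\{\tau\le\delta\}$ either holds a.s. or fails a.s. On the whole of $C_j$, put $\tau'=0$ in the first case and $\tau'=\sigma$ in the second. Then $|\tau-\tau'|\le\Pi^0_\tau$ outside $\bigcup_j(C_j\setminus C_j^\delta)$.

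Write $a=\mathbb E|\tau-\tau'|$ and $\varepsilon=\operatorname{Reg}(\tau,m^\tau)$. We obtain
$$J(\tau',m^\tau)-J(\tau,m^\tau)\ge-\Lambda a+(\Lambda+1)a-\eta=a-\eta .$$
Hence $0\le\operatorname{Reg}(\tau',m^\tau)\le\varepsilon+\eta-a$. In particular $d_W(m^\tau,m^{\tau'})\le a\le\varepsilon+\eta$. By the hypothesis and (2.3),
$$\gamma\le\operatorname{Reg}(\tau',m^{\tau'})\le(1+2L)(\varepsilon+\eta).$$
Therefore $\varepsilon\ge\eta$. ∎

**Theorem 4.2.** *Strong $\varepsilon$-equilibria exist for every reward and every $\varepsilon>0$ if and only if $\mathcal F_t$ is atomless for every $t>0$.*

*Moreover, let $s\ge1$. If there is a cohort of probability $q$, then some bounded reward, $1$-Lipschitz for both $d_s$ and $d_W$, has gap at least $cq^2$. The constant $c>0$ depends only on $s$.*

*Proof.* Sufficiency is part of Proposition 3.4. By Lemma 2.2, it remains to prove the last statement.

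Let $C$ be the cohort. Take $M=B=1$ and $\sigma=1$, and define
$$Z^m_t=1_C\,\varrho(t)\,\mathbb E\Big[1-m\varphi-\tfrac12\mathbb P(C\mid\mathcal G)\,\Big|\,\mathcal F_{t_4}\Big]. \tag{4.1}$$
A reduced $\tau$ with decision $x$ has $m^\tau\varphi=1-(1-x)\mathbb P(C\mid\mathcal G)$. Against $m^\tau$, the decision $\tilde x$ therefore earns
$$\tilde x\big(\tfrac12-x\big)\,\mathbb E\big[\mathbb P(C\mid\mathcal G)^2\big].$$
Switching to $\tilde x=1-x$ gains $\frac12\mathbb E[\mathbb P(C\mid\mathcal G)^2]\ge q^2/2$.

By (2.2), the Lipschitz constants of $Z$ for $d_s$ and $d_W$ are bounded in terms of $s$ and $t_1$. Apply Lemma 4.1 and rescale. Any $t_1$ is allowed here, for instance $t_1=1/2$. ∎

### 4.2. The sharp bound for $s>1$

From now on we assume the following.

**Assumption 4.3.** $\mathcal G$ is independent of $\mathcal F_0$, and $\mathcal G\subset\mathcal F_{t_1}$.

This holds, in particular, when there is no common noise. It implies $q_{ij}=q_j$, where $q_1\ge q_2\ge\dots$ are the probabilities of the cohorts.

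We construct a zero-sum interaction. The agents outside $C$ bet on the deviation of the cohorts from a fractional target, and the cohorts pay for the bets.

In the setting of Section 4.1, put $w_j=\mathbb P(C_j)$ and assume $\mu_b=\mathbb P(O_b)>0$. Let $\sigma$ equal a constant $\sigma_{ij}$ on $A_i\cap C_j$. Fix a smooth $\chi:\mathbb R\to[0,1]$, supported in $(0,1)$, with $\chi(1/2)=1$. Let $\chi_b$ be its affine copy on $U_b$. Finally, take $x^*\in[0,1]^M$ and Lipschitz functions $\varphi_1,\dots,\varphi_B$ that vanish on $[0,t_2]$ and are constant on $[t_3,1]$. Define
$$D_{ib}(m)=m_i\varphi_b-\mathbb P(\Omega\setminus C)\varphi_b(1)-\sum_jw_jx_j^*\varphi_b(\sigma_{ij}),\qquad V_{ib}(m)=\frac{m_i\chi_b}{\mu_b}-\frac12,$$
and
$$Z^m_t=\begin{cases}\mu_b^{-1}D_{ib}(m)\chi_b(t)&\text{on }A_i\cap O_b,\\[2pt]-\sum_bV_{ib}(m)\varphi_b(t)&\text{on }A_i\cap C.\end{cases} \tag{4.2}$$
This process vanishes up to $t_2$, so it is adapted. It is bounded and uniformly Lipschitz in time. Moreover,
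$$\|Z^m-Z^{m'}\|\le\sum_ip_i\sum_b\Big(|(m_i-m_i')\varphi_b|+\frac{\mathbb P(C)\|\varphi_b\|_\infty}{\mu_b}\,|(m_i-m_i')\chi_b|\Big). \tag{4.3}$$

**Lemma 4.4.** *For the reward (4.2), every reduced stopping time admits a reduced deviation that gains at least*
$$\gamma=\frac12\min_{x\in\{0,1\}^M}\sum_ip_i\sum_b\Big|\sum_jw_j(x_j-x_j^*)\varphi_b(\sigma_{ij})\Big|.$$

*Proof.* Let $\tau$ be reduced, with decisions $x$, and put $y_{ib}=\mathbb E[\chi_b(\tau)\mid A_i\cap O_b]$. By independence, the coefficients at $m^\tau$ are
$$D_{ib}=\sum_jw_j(x_j-x_j^*)\varphi_b(\sigma_{ij}),\qquad V_{ib}=y_{ib}-\tfrac12 .$$
A reduced stopping time with data $(\tilde x,\tilde y)$ earns, against $m^\tau$,
$$\sum_ip_i\sum_b\Big(\tilde y_{ib}D_{ib}-V_{ib}\sum_jw_j\tilde x_j\varphi_b(\sigma_{ij})\Big).$$
On $A_i\cap O_b$, stop at the midpoint of $U_b$ if $D_{ib}>0$ and at its left endpoint otherwise. Then $\tilde y_{ib}D_{ib}=D_{ib}^+$. The payoff is affine in $\tilde x$, so some vertex $\tilde x$ of the cube does at least as well as $x^*$. The gain is therefore at least
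$$\sum_ip_i\sum_b\big(D_{ib}^+-y_{ib}D_{ib}+V_{ib}D_{ib}\big)=\frac12\sum_ip_i\sum_b|D_{ib}|.\qquad∎$$

To make $\gamma$ large, we use a standard form of Kashin's embedding theorem [16]. A proof is included in Appendix A.

**Lemma 4.5.** *For every $n\ge1$, there are an integer $\kappa\in[n/256,n]$ and a matrix $\Gamma\in\{0,1\}^{n\times\kappa}$ such that $\|\Gamma v\|_1\ge\frac n{16}\|v\|_2$ for all $v\in\mathbb R^\kappa$.*

Call a reward *non-anticipative* if $Y^m_t(\omega)$ depends on $m$ only through the restriction of $m(\omega)$ to $[0,t]$.

**Theorem 4.6.** *Under Assumption 4.3, for every $s>1$ there is $c=c(s,t_1)>0$ such that*
$$c\sum_ip_i\sqrt{q_1^2+\dots+q_i^2}\ \le\ \Delta_s\ \le\ 4\zeta(s)\sum_ip_i\sqrt{q_1^2+\dots+q_i^2}.$$
*The lower bound is achieved by a bounded, non-anticipative reward that is affine in $m$ and is also $1$-Lipschitz for $d_W$.*

*Proof.* The upper bound is Theorem 3.5(1). For the lower bound we may assume $R>0$.

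If $q_1>1/2$, use the reward (4.1) and the bound $R\le1$. The outer conditional expectation in (4.1) is now redundant, so this reward is non-anticipative. Suppose henceforth that $q_1\le1/2$.

*Step a.* Let $C_1,\dots,C_M$ be the first $M$ cohorts of odd rank, so that $w_j=q_{2j-1}$. Put $w_j=0$ for $j>M$, and
$$h_i=(w_1^2+\dots+w_i^2)^{1/2}.$$
Since $2q_{2j-1}^2\ge q_{2j-1}^2+q_{2j}^2$, monotone convergence provides a finite $M$ with $\sum_ip_ih_i\ge R/2$.

The cohorts of odd rank have total mass at most $(1+q_1)/2\le3/4$. We take $B=1$, so that $\mu_1\ge1/4$.

*Step b.* Build an infinite $0$–$1$ matrix $\Gamma$ as follows. For $n=1,2,4,\dots$, its rows $n,\dots,2n-1$ are those of the matrix in Lemma 4.5, followed by zeros.

Let $z\in\{-1,1\}^{\mathbb N}$ and $S_i=\sum_j\Gamma_{ij}w_jz_j$. Since $4n\le1024\kappa$, the argument for (2.1) gives $h_{4n}\le32h_\kappa$. Hence
$$\sum_{i=n}^{2n-1}|S_i|\ge\frac n{16}h_\kappa\ge\frac n{512}h_{4n}.$$
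Extend $(p_i)$ by zeros if $\mathcal I$ is finite. The blocks $\{2n-1,\dots,4n-2\}$ have $2n$ elements and partition $\mathbb N$. Summing over powers of two, we get
$$\sum_ip_i|S_i|\ge\frac1{512}\sum_n n\,p_{2n-1}h_{4n}\ge\frac1{1024}\sum_n\sum_{i=2n-1}^{4n-2}p_ih_i\ge\frac R{2048}. \tag{4.4}$$

*Step c.* Take $\varphi_1=\varphi$ and $x_j^*=1/2$. Let $\sigma_{ij}=1$ if $\Gamma_{ij}=1$ and $\sigma_{ij}=t_2$ otherwise, so that $\varphi(\sigma_{ij})=\Gamma_{ij}$. By (4.4), Lemma 4.4 gives $\gamma\ge R/8192$.

In the second line of (4.2), replace the factor $\varphi(t)$ by $\varrho(t)$. The two functions agree at $0$, $t_2$ and $1$, so the payoffs of reduced stopping times are unchanged. The bound (4.3) is also unchanged.

The new reward is non-anticipative. Indeed, $D_{i1}$ is determined by $m_i$ on $[0,t_3]$ and is used only after $t_3$. Likewise, $V_{i1}$ is determined by $m_i$ on $[0,t_4]$ and is used only after $t_4$.

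By (2.2), (4.3) and $\mu_1\ge1/4$, its Lipschitz constants for $d_s$ and $d_W$ are bounded in terms of $s$ and $t_1$. Apply Lemma 4.1 and rescale. ∎

**Remark 4.7.** Without common noise, $\Delta_s$ is comparable to $q_1$. With $N$ cohorts of mass $1/N$, it is comparable to $N^{-1}\sum_ip_i\sqrt{\min(i,N)}$.

Thus, for a fixed law of the common noise, the cost is $O(1/N)$ if and only if $\sum_ip_i\sqrt i<\infty$. If $p_i$ is proportional to $i^{-\beta}$ with $1<\beta<3/2$, the cost has order $N^{1/2-\beta}$. Every decay exponent strictly between $1/2$ and $1$ therefore occurs.

### 4.3. The sharp bound for the Wasserstein distance

Theorems 3.5(2) and 4.6 locate $\Delta_W$ and $\Delta_1$ between constant multiples of $R$ and $R\log(e/R)$. We now show that they are not, in general, comparable to $R$. The combinatorial input is the following lemma, proved in Appendix A.

**Lemma 4.8.** *Let $\ell\ge1$ and $B=3^\ell$. There are bijections $\operatorname{rk}_\alpha:\mathbb Z_3^\ell\to\{1,\dots,B\}$, $\alpha\in\mathbb Z_3$, and numbers $x_u^*\in[0,1]$ with the following property. For all choices $x_u\in\{0,1\}$, the sums*
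$$P_\alpha(b)=\sum_{u:\ \operatorname{rk}_\alpha(u)\le b}(x_u-x_u^*)$$
*satisfy*
$$\frac1B\sum_{\alpha}\sum_{b=1}^B|P_\alpha(b)|\ge\frac{\sqrt\ell}{24}.$$

**Theorem 4.9.** *Under Assumption 4.3, suppose that there are $n$ equally likely scenarios and $N$ cohorts of probability $1/N$, with $3\le n\le N$. Then there is $c=c(t_1)>0$ such that*
$$c\,\frac{\sqrt{n\log(eN/n)}}N\ \le\ \Delta_W\ \le\ \Delta_1\ \le\ 7\,\frac{\sqrt{n\log(eN/n)}}N .$$

*Proof.* The upper bound is Theorem 3.5(3). If $N<9n$, the lower bound follows from Theorem 4.6, since $R\ge\frac23\sqrt n/N$. Assume that $N\ge9n$.

*Step a.* Put $\ell=\lfloor\log_9(N/n)\rfloor\ge1$, $B=3^\ell$ and $n'=\lfloor n/3\rfloor$. Let $\Gamma\in\{0,1\}^{n'\times\kappa}$ be given by Lemma 4.5. Then $\kappa B^2\le N/3$ and $\kappa B\le N/9$.

Choose $M=\kappa B$ cohorts and label them by pairs $(j,u)$, with $j\le\kappa$ and $u\in\mathbb Z_3^\ell$. Give the cohort $(j,u)$ the target $x_u^*$ of Lemma 4.8. Distribute the remaining cohorts as evenly as possible among $O_1,\dots,O_B$. Then $\mu_b\ge1/(2B)$.

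Divide $[t_2,t_3]$ into equal intervals $I_1,\dots,I_B$, numbered from right to left. Let $\varphi_b(t)$ be the length of $I_b\cap[0,t]$.

Label $3n'$ of the scenarios by pairs $(\alpha,r)$, with $\alpha\in\mathbb Z_3$ and $r\le n'$. In scenario $(\alpha,r)$ and on cohort $(j,u)$, let $\sigma$ be the right endpoint of $I_{\operatorname{rk}_\alpha(u)}$ if $\Gamma_{rj}=1$. In all other cases let $\sigma=t_2$. In scenario $(\alpha,r)$ and on cohort $(j,u)$ we then have
$$\varphi_b(\sigma)=\frac\theta B\,\Gamma_{rj}\,1_{\{\operatorname{rk}_\alpha(u)\le b\}}. \tag{4.5}$$

*Step b.* For any choice of signs, $\sum_b\pm\varphi_b$ is $1$-Lipschitz and $\sum_b\pm\chi_b$ is $(B\|\chi'\|_\infty/\theta)$-Lipschitz. By (4.3), the Lipschitz constant of $Z$ for $d_W$ is at most
$$1+\frac{\kappa B}N\cdot\frac\theta B\cdot2B\cdot\frac{B\|\chi'\|_\infty}\theta\le1+\|\chi'\|_\infty .$$

*Step c.* Fix decisions $(x_{j,u})$. For each $j$, let $P^j_\alpha(b)$ be the corresponding sums in Lemma 4.8. By (4.5), the sum in Lemma 4.4 equals
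$$\frac\theta{nNB}\sum_{\alpha,b}\Big\|\Gamma\big(P_\alpha^j(b)\big)_{j\le\kappa}\Big\|_1 .$$
By Lemma 4.5, the inequality $\|v\|_2\ge\|v\|_1/\sqrt\kappa$ and Lemma 4.8, this is at least
$$\frac{\theta n'}{16nN\sqrt\kappa}\sum_{j\le\kappa}\frac1B\sum_{\alpha,b}|P_\alpha^j(b)|\ \ge\ \frac{\theta n'}{384\,n}\cdot\frac{\sqrt{\kappa\ell}}N .$$
Finally, $n'\ge n/5$, $\kappa\ge n'/256$ and $6\ell\ge\log(eN/n)$. Lemmas 4.1 and 4.4, followed by rescaling, complete the proof. ∎

**Remark 4.10.** The reward in this proof is affine and depends only on the realized measure $m(\omega)$. It may, however, depend on the future of that measure, as the formulation of [12] permits. Its Lipschitz constant is measured by the expectation $\|\cdot\|$, again as in [12], and individual cohorts may be more sensitive. For general $(p_i)$ and $(q_j)$, and for $n\le2$, we have determined $\Delta_W$ only up to a logarithmic factor.

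## Appendix A. Proofs of the auxiliary results

### A.1. Proof of Lemma 3.3

We combine iterated rounding [6] with the idea, taken from [4], of comparing the cost of a step with its diagonal part.

*Step a.* Let $Q$ be a non-negative quadratic form on $\mathbb R^S$, with $S\neq\emptyset$. Let $W$ be a subspace of dimension at least $|S|/2$. We claim that some non-zero $u\in W$ satisfies
$$Q(u)\le2\sum_jQ_{jj}u_j^2. \tag{A.1}$$
For $\eta>0$, use the inner product $\sum_j(Q_{jj}+\eta)u_jv_j$. The trace of $Q$ for this inner product is at most $|S|$. Hence an orthonormal basis of $W$ contains a vector $u$ with $Q(u)\le2=2\sum_j(Q_{jj}+\eta)u_j^2$. Normalize $u$ in the Euclidean norm and let $\eta\to0$ along a subsequence.

*Step b.* Start from $X_j=x$ for all $j$. At each step, let $S$ be the set of indices for which $X_j$ is not a vertex. Stop if $S$ is empty.

For $j\in S$, let $e_j$ be the difference of two distinct unit coordinate vectors in the support of $X_j$. Apply Step a to
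$$W=\Big\{u:\sum_{j\in S}(b_{rj}\cdot e_j)u_j=0\text{ for all }r\le|S|/2\Big\},\qquad Q(u)=\sum_{r>|S|/2}\lambda_r\Big(\sum_{j\in S}(b_{rj}\cdot e_j)u_j\Big)^2 .$$
The numbers $\xi$ for which all $X_j+\xi u_je_j$ stay in the simplex form a compact interval with $0$ in its interior. Move to one of its endpoints, chosen at random so that $\xi$ has mean zero.

Each step turns a positive coordinate into zero, and zero coordinates remain zero. The resulting martingale therefore reaches the vertices after at most $MK$ steps. In particular, its terminal value satisfies $\mathbf EX_j=x$.

*Step c.* By (A.1), the increments $\delta X_j$ at each step satisfy
$$\sum_r\lambda_r\Big(\sum_jb_{rj}\cdot\delta X_j\Big)^2\le2\sum_r\lambda_r1_{\{|S|<2r\}}\sum_{j\in S}(b_{rj}\cdot\delta X_j)^2. \tag{A.2}$$
Fix $r$ and condition at the first time at which $|S|<2r$. From then on, only the indices in that set $S$ move. Each martingale $b_{rj}\cdot X_j$ is bounded by $w_{rj}$, so its expected remaining quadratic variation is at most $w_{rj}^2$. Also
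$$\sum_{j\in S}w_{rj}^2\le2\max_{|S'|\le r}\sum_{j\in S'}w_{rj}^2.$$
Sum (A.2) over the steps and use the orthogonality of martingale increments. ∎

### A.2. Proof of Lemma 4.5

If $n<128$, take $\kappa=1$ and a column of ones.

Otherwise let $\kappa=\lfloor n/128\rfloor\ge n/256$. Let $\xi_1,\dots,\xi_{64\kappa}$ be independent and uniform on $\{-1,1\}^\kappa$. For a unit vector $v$, the variable $\xi_r\cdot v$ has second moment $1$ and fourth moment at most $3$. By Hölder's inequality, $\mathbf E|\xi_r\cdot v|\ge1/\sqrt3>1/2$.

The contraction inequality [18, proof of Theorem 4.12] states that
$$\mathbf E\sup_{a\in\mathcal A}\sum_r\epsilon_r|a_r|\le\mathbf E\sup_{a\in\mathcal A}\sum_r\epsilon_ra_r$$
for a bounded set $\mathcal A$ and independent uniform signs $\epsilon_r$. Together with symmetrization, it gives
$$\mathbf E\sup_{\|v\|_2=1}\sum_r\big(\mathbf E|\xi_r\cdot v|-|\xi_r\cdot v|\big)\le2\,\mathbf E\Big\|\sum_r\epsilon_r\xi_r\Big\|_2\le16\kappa .$$
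So some realization satisfies $\sum_r|\xi_r\cdot v|\ge16\kappa\ge n/16$ for all unit vectors $v$.

Use the positive and negative parts of the $\xi_r$ as $128\kappa$ rows of $\Gamma$, and complete with zero rows. The triangle inequality gives the claim. ∎

### A.3. Proof of Lemma 4.8

The orders below are those of [20], and the martingale is that of [13]. We choose the target so that no increment of the martingale can be small. This yields a bound in $L^1$ rather than $L^2$.

*Step a.* View $\mathbb Z_3^\ell$ as the set of leaves of a ternary tree. Label its nodes by residues modulo $4$. The root has label $0$, and the children of a node with label $a$ have labels $-a-1$, $-a$ and $-a+1$. These are distinct, and their sum is $a$ modulo $4$.

For a leaf $u$ with label $a\in\{0,1,2,3\}$, put $x_u^*=a/4$. For a node $v$, let $z(v)$ be the sum of $x_u-x_u^*$ over the leaves below $v$. Then $-4z(v)$ is an integer congruent to the label of $v$. Consequently,
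$$|z(v)-z(v')|\ge\tfrac14\qquad\text{for distinct siblings }v,v'. \tag{A.3}$$

*Step b.* Let $\operatorname{rk}_\alpha$ be the lexicographic rank for the order of digits $\alpha<\alpha+1<\alpha+2$. With $P_\alpha(0)=0$, define
$$Q(u)=\sum_\alpha\Big(P_\alpha\big(\operatorname{rk}_\alpha(u)\big)+P_\alpha\big(\operatorname{rk}_\alpha(u)-1\big)\Big).$$
Let $v_k^\pm=(u_1,\dots,u_{k-1},u_k\pm1)$. The leaves below $v_k^-$ precede $u$ in two of the three orders, and those below $v_k^+$ in one. They are counted in $Q(u)$ four times and twice respectively, while $u$ itself is counted three times. Therefore
$$Q(u)=3z(\text{root})+\sum_{k=1}^\ell\big(z(v_k^-)-z(v_k^+)\big).$$

*Step c.* Let $u$ be uniform. The $k$-th term has mean zero given $u_1,\dots,u_{k-1}$, so $Q$ is the terminal value of a martingale. By (A.3), its square function is at least $\sqrt\ell/4$ everywhere.

Burkholder's inequality [9, Theorem 3.1] states that the square function $S(f)$ of a martingale $f$ satisfies $a\,\mathbf P(S(f)>a)\le3\sup_k\mathbf E|f_k|$ for all $a>0$. Letting $a\uparrow\sqrt\ell/4$, we obtain
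$$\frac{\sqrt\ell}{12}\le\mathbf E|Q(u)|\le\frac2B\sum_{\alpha,b}|P_\alpha(b)|.\qquad∎$$

## References

[1] I. Arieli and Y. Babichenko, *Simple approximate equilibria in games with many players*, arXiv:1701.07956.

[2] R. J. Aumann, Y. Katznelson, R. Radner, R. W. Rosenthal and B. Weiss, *Approximate purification of mixed strategies*, Math. Oper. Res. 8 (1983).

[3] Y. Azrieli and E. Shmaya, *Lipschitz games*, Math. Oper. Res. 38 (2013).

[4] N. Bansal, *On a generalization of iterated and randomized rounding*, Proc. STOC (2019).

[5] J. R. Baxter and R. V. Chacon, *Compactness of stopping times*, Z. Wahrsch. Verw. Gebiete 40 (1977).

[6] J. Beck and T. Fiala, *"Integer-making" theorems*, Discrete Appl. Math. 3 (1981).

[7] C. Bertucci, *Optimal stopping in mean field games, an obstacle problem approach*, J. Math. Pures Appl. 120 (2018).

[8] G. Bouveret, R. Dumitrescu and P. Tankov, *Mean-field games of optimal stopping: a relaxed solution approach*, SIAM J. Control Optim. 58 (2020).

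[9] D. L. Burkholder, *Distribution function inequalities for martingales*, Ann. Probab. 1 (1973).

[10] R. Carmona, F. Delarue and D. Lacker, *Mean field games of timing and models for bank runs*, Appl. Math. Optim. 76 (2017).

[11] A. Cosso, L. D'Andolfi and R. Dumitrescu, *A new probabilistic approach for mean field games of optimal stopping*, arXiv:2607.21062.

[12] G. Ferrari and A. Pajola, *Existence of strong randomized equilibria in mean-field games of optimal stopping with common noise*, arXiv:2507.19123. We cite the version of July 2025; Theorem 3.4 has the same statement in the version of December 2026.

[13] C. Franks, *A simplified disproof of Beck's three permutations conjecture and an application to root-mean-squared discrepancy*, arXiv:1811.01102.

[14] X. He, X. Tan and J. Zou, *A mean-field version of Bank–El Karoui's representation of stochastic processes*, arXiv:2302.03300.

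[15] M. Huang, R. P. Malhamé and P. E. Caines, *Large population stochastic dynamic games: closed-loop McKean–Vlasov systems and the Nash certainty equivalence principle*, Commun. Inf. Syst. 6 (2006).

[16] B. S. Kashin, *Diameters of some finite-dimensional sets and classes of smooth functions*, Izv. Akad. Nauk SSSR Ser. Mat. 41 (1977).

[17] J.-M. Lasry and P.-L. Lions, *Mean field games*, Jpn. J. Math. 2 (2007).

[18] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.

[19] K. Liu, N. Oudjane and C. Wan, *Approximate Nash equilibria in large nonconvex aggregative games*, arXiv:2011.12604.

[20] A. Newman, O. Neiman and A. Nikolov, *Beck's three permutations conjecture: a counterexample and some consequences*, Proc. FOCS (2012).

[21] M. Nutz, *A mean field game of optimal stopping*, SIAM J. Control Optim. 56 (2018).

[22] S. Rashid, *Equilibrium points of non-atomic games: asymptotic results*, Econom. Lett. 12 (1983).

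[23] J. Spencer, *Six standard deviations suffice*, Trans. Amer. Math. Soc. 289 (1985).
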